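\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\HH}{\mathbb H}
\newcommand{\PP}{\mathbb P}
\newcommand{\Mc}{\mathcal M}
\newcommand{\Nc}{\mathcal N}
\newcommand{\ee}{\mathbf e}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title[Minimal order regulators for the Schr\"odinger equation]
{Minimal order regulators with large decay rate for the anti-stable
Schr\"odinger equation via periodic gains}
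\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{regulator problem, Schr\"odinger equation, finite-dimensional
controller, minimal order, periodic feedback, Brockett stabilization
problem}

\begin{document}

\begin{abstract}
We study the output feedback regulator problem for a boundary controlled
anti-stable Schr\"odinger equation on an interval. The controller receives
the reference and the value of the state at the controlled end. Zhou and
Weiss solved this problem with a controller that contains copies of the
partial differential equation and of the exosystem. We assume a
nonresonance condition, and a detectability condition which is then
necessary. We show that every exponential decay rate is attained by a
linear time-periodic controller of finite order $\nu_*$. The integer
$\nu_*$ does not depend on the rate. It is at most the dimension of the
exosystem, and can be a third of it. Without an exosystem it is zero: a
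memoryless periodic gain stabilizes the plant at any rate. If the plant
has no invariant zero on the imaginary axis, then for all large rates
$\nu_*$ is the least possible order among linear controllers with bounded
real-analytic coefficients. Time-invariant linear controllers of bounded
order attain only bounded rates.
\end{abstract}

\maketitle

\section{Introduction and problem formulation}

In the {\em regulator problem}, an output $y$ of a plant has to follow a
reference $r$ in spite of disturbances. The reference and the disturbances
are produced by a known autonomous system, the {\em exosystem}, and the
loop must be stable when the exosystem is at rest. We deal with the
{\em output feedback} version, in which the controller sees $r$ and a
measurement $y_m$, but not $y$. If the plant is a partial differential
equation (PDE), then a controller built from a state observer is a PDE as
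well. It is natural to ask how many controller states are really needed.

For the anti-stable Schr\"odinger equation, Liu and Wang \cite{LW}
obtained output feedback stabilization by backstepping. Zhou and Weiss
\cite[Theorem 6.1]{ZW} solved the output feedback regulator problem, using
a controller with internal loop that contains observers for the PDE and
for the exosystem. Later work on Schr\"odinger equations assumes that the
tracking error is measured, and treats robustness, again with a PDE
observer \cite{LG}, or unknown frequencies \cite{YWL}. Observer-based
regulators for general regular systems are given in \cite{Pau}.
Finite-dimensional regulators are known for stable plants \cite{RW}, for
passive plants \cite{LZW}, and for plants with finitely many unstable
modes \cite{Deu,LFW,PP,Sch}. In this last group, the controller contains a
model of the exosystem and a sufficiently accurate finite-dimensional
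model of the plant. Minimal order regulators for stable finite-dimensional
plants are studied in \cite{NW}.

Our plant is that of \cite{ZW}:
\begin{equation}\label{plant}
\left\{\begin{aligned}
&z_t(x,t)=-iz_{xx}(x,t)+h(x)z(x,t)+g(x)d_1(t),\qquad 0<x<1,\\
&z_x(0,t)=-iqz(0,t)+d_2(t),\qquad z_x(1,t)=u(t),\\
&y(t)=C_e[z(\cdot,t)],\qquad y_m(t)=z(1,t).
\end{aligned}\right.
\end{equation}
Here $q>0$, $h,g\in C[0,1]$, all signals are complex, and the state space
is $\HH=L^2[0,1]$. As in \cite{ZW}, $C_e$ is a bounded functional on
$H^2(0,1)$ which is an admissible observation operator for the group
generated by $f\mapsto-if''$ with the boundary conditions
$f'(0)=-iqf(0)$, $f'(1)=0$. Point evaluations and bounded functionals on
$\HH$ are examples. When $h=0$, the transfer function from $u$ to $y_m$
has infinitely many poles and infinitely many zeros, all in the open right
half-plane (Remark \ref{r:zeros}). The exosystem is
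\begin{equation}\label{exo}
\dot w=Sw,\qquad d_1=P_1w,\qquad d_2=P_2w,\qquad r=Rw,
\end{equation}
where $w(t)\in\C^{n_w}$, $P_1,P_2,R$ are rows and $\sigma(S)\subset i\R$.
The matrix $S$ need not be diagonalizable.

By a {\em controller of order $\nu\ge0$} we mean a system
\begin{equation}\label{ctrl}
\left\{\begin{aligned}
\dot\xi&=A_c(t)\xi+B_1(t)y_m+B_2(t)r,\qquad \xi(t)\in\C^\nu,\\
u&=C_c(t)\xi+k(t)y_m+k_r(t)r,
\end{aligned}\right.
\end{equation}
whose complex coefficients are bounded and real-analytic on $\R$. Every
such controller gives a well-posed closed loop (Proposition \ref{p:wp}).
Put $e_y=y-r$. We call \eqref{ctrl} a {\em regulator with rate $\mu>0$} if
there is an $M$ such that, for every $t_0\in\R$ and every closed-loop
solution on $[t_0,\infty)$,
\begin{gather}
\|(z,\xi)(t)\|\le Me^{-\mu(t-t_0)}\|(z,\xi)(t_0)\|
\quad\text{for $t\ge t_0$, if }w=0,\label{R1}\\
\int_{t_0}^\infty e^{2\mu(t-t_0)}|e_y(t)|^2\dd t
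\le M\|(z,\xi,w)(t_0)\|^2.\label{R2}
\end{gather}

To state the assumptions, write $Lf=-if''+hf$, and let $\varphi(\cdot,s)$
solve
$$L\varphi=s\varphi,\qquad\varphi(0,s)=1,\qquad\varphi_x(0,s)=-iq.$$
This is an entire function of $s$ with values in $H^2(0,1)$. Put
$$N(s)=\varphi(1,s),\qquad D(s)=\varphi_x(1,s),\qquad
N_e(s)=C_e\varphi(\cdot,s).$$
The transfer functions from $u$ to $y_m$ and to $y$ are $N/D$ and $N_e/D$,
and the zeros of $N_e$ are the invariant zeros of the plant.
{\bf The nonresonance assumption} is
\begin{equation}\tag{H1}
N_e(\lambda)\ne0\quad\text{for all }\lambda\in\sigma(S).
\end{equation}
It holds exactly when the {\em regulator equations}
\begin{equation}\label{regeq}
\Pi S=L\Pi+gP_1,\qquad\Pi'(0)=-iq\Pi(0)+P_2,\qquad C_e\Pi=R
\end{equation}
have a unique row-valued solution $\Pi$ of class $H^2$ (Lemma
\ref{l:reg}). Their unique solvability is also required in \cite{ZW},
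where they are written in backstepping coordinates. Define
$$\Gamma=\Pi'(1),\qquad\Gamma_m=\Pi(1),\qquad Q=\Gamma_mD(S)-\Gamma N(S).$$
{\bf The detectability assumption} is
\begin{equation}\tag{H2}
\Gamma\text{ and }\Gamma_m\text{ vanish on }\
\Nc=\bigcap_{j\ge0}\bigl(\ker QS^j\cap\ker RS^j\bigr).
\end{equation}
Given (H1), no linear controller of any dimension can solve the problem
unless (H2) holds (Proposition \ref{p:nec}). Thus (H1) and (H2) cover the
situation of \cite[Theorem 6.1]{ZW}.

{\bf Our aim} is to find the least order of a regulator with a large
prescribed rate. Under (H1) and (H2) we define an integer $\nu_*\le n_w$
by two rank conditions (Definition \ref{d:nu}), and we prove the
following.
\begin{enumerate}
\item[(i)] For every $\mu>0$ there is a periodic regulator with rate $\mu$
and order $\nu_*$ (Theorem \ref{t:main}). It has no PDE observer and no
internal loop.
\item[(ii)] If $N_e$ has no zero on $i\R$, then for large $\mu$ no
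regulator \eqref{ctrl} with rate $\mu$ has smaller order (Theorem
\ref{t:low}).
\item[(iii)] The order of a time-invariant regulator must tend to infinity
with its rate (Proposition \ref{p:lti}).
\end{enumerate}
For example, let $y=z(0,t)$ and $g=0$, and let $d_2$ and $r$ contain two
and four generic frequencies, respectively. Then $\nu_*=2$ (Proposition
\ref{p:ex}), whereas the controller of \cite{ZW} has the state space
$\HH\times\C^6$. As in \cite{ZW}, the design uses the exact plant data,
and we make no claim about robustness of the tracking.

When $n_w=0$, statement (i) says that a memoryless feedback $u=k(t)y_m$
stabilizes \eqref{plant} at any rate. Which systems can be stabilized by
such feedback is a question of Brockett \cite{Bro}. See \cite{Leo,MA} for
finite-dimensional results, and \cite{BH} for the related vibrational
control of parabolic equations. We know of no earlier solution for a plant
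with infinitely many unstable poles and zeros. In our construction, the
mean of $k$ damps the high modes of the plant. The harmonics of $k$ bring
selected high modes into resonance with the low ones, so that these high
modes act as the states of a dynamic compensator. Coupling a slow mode to
a damped fast one by modulation is familiar in physics as sideband cooling
\cite{AKM}. We obtain the compensator from a theorem of Jones, Marshall
and Wolff \cite{JMW}. The unwanted resonances are handled by the
arithmetic of squares, within a compactness argument of limit operator
type \cite{RRS}. Counting states by polynomial relations is in the spirit
of functional observers \cite{Lue} and minimal bases \cite{For}.

Sect.~2 collects the results that we quote. In Sect.~3 we study the plant
and the closed loop at high frequencies. Sect.~4 introduces $\nu_*$, and
Sect.~5 constructs the periodic gain. In Sect.~6 we assemble the regulator
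and prove the lower bounds.

\section{Some background on well-posedness and on the disc algebra}

A {\em classical solution} of \eqref{plant} is one for which $z$ is
continuous in $H^2(0,1)$ and continuously differentiable in $\HH$. We
refer to \cite{TW} for well-posed linear systems.

\begin{proposition}[{\cite[Corollary 3.4 and Proposition 3.5]{ZW}}]
\label{p:ZW}
The plant \eqref{plant} is a well-posed linear system with state space
$\HH$, inputs $d_1,d_2,u$ and outputs $y,y_m$.
\end{proposition}

Thus, on a bounded time interval, $z$ (in the supremum norm) and the
outputs (in $L^2$) depend boundedly on the initial state and on the inputs
(in $L^2$). Every solution is a limit of classical solutions in these
norms. Adding a bounded control operator preserves well-posedness, so we
may add any $f\in L^2_{loc}(\R;\HH)$ to the right side of the PDE. We also
recall that, for large $\alpha$, the norm of an input-output map on
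$L^2_\alpha=e^{\alpha t}L^2[0,\infty)$ is the supremum of the modulus of
its transfer function over $\Re s>\alpha$.

\begin{lemma}\label{l:lap}
Consider a solution of \eqref{plant} on $[t_1,t_2]$ with $d_1=d_2=0$. For
$s\in\C$ write $\hat f=\int_{t_1}^{t_2}e^{-st}f(t)\dd t$. Then
$\hat z\in H^2(0,1)$ and
\begin{gather*}
(s-L)\hat z=e^{-st_1}z(t_1)-e^{-st_2}z(t_2),\qquad
\hat z'(0)=-iq\hat z(0),\\
\hat z'(1)=\hat u,\qquad\hat z(1)=\hat y_m,\qquad C_e\hat z=\hat y.
\end{gather*}
\end{lemma}

\begin{proof}
For classical solutions, integrate by parts in $t$. In general,
approximate by classical solutions. The first identity and the inequality
$\|f\|_{H^2}\le C(\|f\|+\|f''\|)$ show that the corresponding functions
$\hat z$ converge in $H^2(0,1)$.
\end{proof}

The {\em disc algebra} consists of the functions that are continuous on a
closed disc and analytic in its interior.

\begin{theorem}[Jones, Marshall and Wolff \cite{JMW}]\label{t:JMW}
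Let $f_1,f_2$ belong to the disc algebra and have no common zero in the
closed disc. Then there is an $f$ in the disc algebra such that $f_1-ff_2$
has no zero in the closed disc.
\end{theorem}

\section{Properties of the plant and of the closed-loop system}

The functions $N$ and $D$ have no common zero, by uniqueness for the
ordinary differential equation $L\varphi=s\varphi$. We use the notation
\begin{gather*}
\lambda_n=i\pi^2n^2,\qquad\Lambda=\{\lambda_n\mid n\ge0\},\qquad
\beta=2q+\int_0^1h(x)\dd x,\\
\varepsilon_n=\frac1n+\Bigl|\int_0^1h(x)\cos(2n\pi x)\dd x\Bigr|
\qquad(n\ge1).
\end{gather*}
By Bessel's inequality, $(\varepsilon_n)\in l^2$.

\begin{lemma}\label{l:asy}
{\rm(a)} As $n\to\infty$, uniformly for $x\in[0,1]$ and for $\zeta$ in a
compact set,
\begin{align*}
\varphi(x,\lambda_n+\zeta)&=\cos(n\pi x)+O(1/n),\\
(-1)^nD(\lambda_n+\zeta)&=\tfrac i2(\zeta-\beta)+O(\varepsilon_n).
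\end{align*}

{\rm(b)} $N(s)/D(s)\to0$ as $\dist(s,\Lambda)\to\infty$.

{\rm(c)} If $a,b$ are polynomials, not both zero, then $aD-bN$ is an
entire function of order at most $1/2$ which is not a polynomial.
\end{lemma}

\begin{proof}
Write $s=i\kappa^2$ and $\chi=|\Im\kappa|$, and let $|\kappa|\ge1$. We
have
$$\varphi(x,s)=\cos\kappa x-iq\frac{\sin\kappa x}\kappa
-i\int_0^x\frac{\sin\kappa(x-x')}\kappa\,h(x')\varphi(x',s)\dd x'.$$
Gronwall's inequality gives
$\varphi(x,s)=\cos\kappa x+O(e^{\chi x}/|\kappa|)$. Differentiating the
integral equation and inserting this estimate, we get
\begin{equation}\label{Dasy}
D(s)=-\kappa\sin\kappa-\frac{i\beta}2\cos\kappa
-\frac i2\int_0^1h(x)\cos\bigl(\kappa(1-2x)\bigr)\dd x
+O\Bigl(\frac{e^\chi}{|\kappa|}\Bigr).
\end{equation}
For $s=\lambda_n+\zeta$ we can take
$\kappa=n\pi-i\zeta/(2n\pi)+O(n^{-3})$, and (a) follows.

Let $\delta=\dist(\kappa,\pi\Z)\le|\kappa|$. Then
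$|\sin\kappa|\ge ce^\chi\min(1,\delta)$ with an absolute $c>0$. Moreover
$\dist(s,\Lambda)\le\min(|\kappa|^2,3\delta|\kappa|)$. Hence
$e^{-\chi}|\kappa\sin\kappa|\to\infty$ as $\dist(s,\Lambda)\to\infty$.
Since $N(s)$ and the other terms in \eqref{Dasy} are $O(e^\chi)$, we
obtain (b).

The bound on the order in (c) is clear from these estimates. For real
$s\to+\infty$ we have $\chi=\sqrt{s/2}$, $|N(s)|\sim e^\chi/2$ and
$|D(s)|\sim s^{1/2}e^\chi/2$. Because of the factor $s^{1/2}$, one of
$aD$ and $bN$ dominates the other. So $aD-bN$ grows faster than every
power of $s$.
\end{proof}

We now close the loop and write $X=(z,\xi)$. We allow additional inputs
$f_1,f_2,f_3$, which are added to the right sides of the equations for
$z_t$, $\dot\xi$ and $u$, respectively.

\begin{proposition}\label{p:wp}
For every controller \eqref{ctrl}, all initial data at a time $t_0$ and
all $f_1,f_2,f_3\in L^2_{loc}$, the closed loop has a unique solution. For
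each $\tau>0$ there is a $C_\tau$, independent of $t_0$, such that on
$[t_0,t_0+\tau]$
\begin{equation}\label{wp}
\sup_t\|X(t)\|+\|(u,y,y_m)\|_{L^2}\le
C_\tau\bigl(\|X(t_0)\|+|w(t_0)|+\|(f_1,f_2,f_3)\|_{L^2}\bigr).
\end{equation}
\end{proposition}

\begin{proof}
Shift time so that $t_0=0$. By causality, we may set the $f_j$ equal to
zero after time $\tau$. The coefficients of \eqref{ctrl} are bounded, so
the norm of the controller map $y_m\mapsto u$ on $L^2_\alpha$ stays
bounded as $\alpha\to\infty$, uniformly in the shift. By Lemma
\ref{l:asy}(b), the norm of the plant map $u\mapsto y_m$ tends to zero.
For large $\alpha$, the loop equation for $u$ is therefore a fixed point
equation for a strict contraction. Now apply Proposition \ref{p:ZW}.
\end{proof}

Let $U(t,t_0)$ be the map $X(t_0)\mapsto X(t)$ for $w=0$ and $f_j=0$.
Modulo compact operators, it depends on the controller only through the
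integral of $k$.

\begin{proposition}\label{p:ess}
Let $\tau>0$ and $\rho(t)=\exp\int_0^t(\beta-2ik(t'))\dd t'$. Let $V$ be
the unitary operator on $\HH$ which multiplies $\cos(n\pi x)$ by
$e^{\lambda_n\tau}$, $n\ge0$. Then $U(\tau,0)-\rho(\tau)(V\oplus0)$ is
compact. Consequently $\|U(\tau,0)\|\ge|\rho(\tau)|$, and every point of
$\sigma(U(\tau,0))$ of modulus greater than $|\rho(\tau)|$ is an
eigenvalue.
\end{proposition}

\begin{proof}
All estimates below are uniform in $x\in[0,1]$ and $t\in[0,\tau]$. Lemma
\ref{l:asy}(a) and Cauchy's estimates give
$\varphi_s(x,\lambda_n)=O(1/n)$ and
$(-1)^nD'(\lambda_n)=i/2+O(\varepsilon_n)$. For $n\ge1$ define
\begin{align*}
z_n(x,t)&=e^{\lambda_nt}\bigl[\rho(t)\varphi(x,\lambda_n)
+\dot\rho(t)\varphi_s(x,\lambda_n)\bigr],\\
\xi_n(t)&=(-1)^n\lambda_n^{-1}e^{\lambda_nt}\rho(t)B_1(t).
\end{align*}
The function $z_n$ satisfies the boundary condition at $x=0$ with $d_2=0$.
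Since $(s-L)\varphi_s=-\varphi$,
$$(\partial_t-L)z_n=e^{\lambda_nt}\ddot\rho\,\varphi_s(\cdot,\lambda_n)
=O(1/n).$$
At $x=1$ we have $z_n(1,t)=(-1)^ne^{\lambda_nt}\rho+O(1/n)$ and
$$\partial_xz_n(1,t)=(-1)^ne^{\lambda_nt}\tfrac i2(\dot\rho-\beta\rho)
+O(\varepsilon_n)=k(t)z_n(1,t)+O(\varepsilon_n).$$
Also $\xi_n=O(n^{-2})$ and $\dot\xi_n-A_c\xi_n-B_1z_n(1,t)=O(1/n)$. Thus
$(z_n,\xi_n)$ solves the closed loop with $w=0$ and with additional inputs
of size $O(\varepsilon_n)$. By \eqref{wp},
$$U(\tau,0)(\cos n\pi x,0)=\rho(\tau)e^{\lambda_n\tau}(\cos n\pi x,0)
+O(\varepsilon_n)$$
in norm. Hence the difference in the statement is a Hilbert--Schmidt
operator, and $\|U(\tau,0)\|\ge|\rho(\tau)|$. For
$|\lambda|>|\rho(\tau)|$, the operator $\lambda I-U(\tau,0)$ is a compact
perturbation of an invertible one, so it is invertible whenever it is
injective.
\end{proof}

The next lemma is needed only for the lower bound on the order.

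\begin{lemma}\label{l:zero}
Suppose that $N_e$ has no zero on $i\R$. If a solution of \eqref{plant} on
$\R$ has $d_1=d_2=y=0$ and $\|z(t)\|$ is polynomially bounded, then $z$,
$u$ and $y_m$ vanish.
\end{lemma}

\begin{proof}
Let $E=\{f\in H^2(0,1)\mid f'(0)=-iqf(0),\ C_ef=0\}$. For $f_0\in\HH$, the
solutions of $(s-L)f=f_0$, $f'(0)=-iqf(0)$ form an affine line with
direction $\varphi(\cdot,s)$. So $s-L:E\to\HH$ is invertible when
$N_e(s)\ne0$. Its inverse $W(s)$ is analytic in a neighbourhood of $i\R$.
For $s$ in this neighbourhood, Lemma \ref{l:lap} and a passage to the
limit give
\begin{align*}
\int_0^\infty e^{-st}z(t)\dd t&=W(s)z(0)&&(\Re s>0),\\
\int_{-\infty}^0e^{-st}z(t)\dd t&=-W(s)z(0)&&(\Re s<0).
\end{align*}
For $\omega$ in a compact set and small $\epsilon>0$, the Fourier
transform of $e^{-\epsilon|t|}z(t)$ is therefore
$[W(i\omega+\epsilon)-W(i\omega-\epsilon)]z(0)$. It tends to zero
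uniformly on this set as $\epsilon\to0$. Hence the Fourier transform of
the tempered distribution $z$ vanishes, and $z=0$. Lemma \ref{l:lap} now
gives $u=y_m=0$.
\end{proof}

\begin{remark}\label{r:zeros}
If $C_ef=f(0)$, then $N_e=1$. More generally, if $x_0\in(0,1]$ and
$\varphi(x_0,s)\varphi_x(x_0,s)=0$, then integration by parts gives
$$\Re s\int_0^{x_0}|\varphi|^2\dd x=q+\int_0^{x_0}(\Re h)|\varphi|^2\dd x.$$
So if $\Re h\ge0$, then for every point observation $N_e$ has no zero on
$i\R$. In this case the zeros of $N$ and $D$ also lie in $\Re s>0$. Each
of $N,D$ has infinitely many zeros, by Lemma \ref{l:asy}(c) and Hadamard's
factorization theorem.
\end{remark}

\section{The regulator equations and the integer $\nu_*$}

\begin{lemma}\label{l:reg}
The equations \eqref{regeq} have a unique solution if and only if
{\rm(H1)} holds. In this case
\begin{equation}\label{Q}
Q=-P_2+iP_1\int_0^1g(x)\varphi(x,S)\dd x.
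\end{equation}
\end{lemma}

\begin{proof}
The solutions of the first two equations are $\Pi^0+\Xi\varphi(\cdot,S)$,
where $\Pi^0$ is a particular solution and $\Xi$ is any row. The third
equation becomes $\Xi N_e(S)=R-C_e\Pi^0$, and $N_e(S)$ is invertible
exactly when (H1) holds. The row
$\Pi(x)\varphi_x(x,S)-\Pi'(x)\varphi(x,S)$ equals $-P_2$ at $x=0$ and $Q$
at $x=1$. Its derivative is $ig(x)P_1\varphi(x,S)$, which gives \eqref{Q}.
\end{proof}

For every solution $w$ of \eqref{exo}, the function $z=\Pi w$ is a
classical solution of \eqref{plant} with
\begin{equation}\label{ss}
u=\Gamma w,\qquad y_m=\Gamma_mw,\qquad y=r=Rw.
\end{equation}
We call these signals a {\em steady state}.

\begin{proposition}\label{p:nec}
If {\rm(H1)} holds and {\rm(H2)} fails, then \eqref{plant}--\eqref{exo}
has a solution with $u=y_m=r=0$ and $e_y\notin L^2[0,\infty)$. Hence the
regulator problem is not solved by any controller, of any dimension, which
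can respond to $y_m=r=0$ with $u=0$.
\end{proposition}

\begin{proof}
Since $N$ and $D$ have no common zero, there are polynomials $p_1,p_2$
with $p_1(S)D(S)+p_2(S)N(S)=I$. Put $\Xi=\Gamma p_1(S)+\Gamma_mp_2(S)$.
Then
$$\Xi D(S)-\Gamma=Qp_2(S),\qquad\Xi N(S)-\Gamma_m=-Qp_1(S).$$
Both rows vanish on the $S$-invariant subspace $\Nc$. As (H2) fails, $\Xi$
does not vanish on $\Nc$. The matrix $N_e(S)$ maps $\Nc$ onto itself, so
$\Xi N_e(S)v\ne0$ for some $v\in\Nc$. Take $w=e^{St}v$ and
$z=(\Pi-\Xi\varphi(\cdot,S))w$. Then $u=y_m=r=0$, while
$e_y=-\Xi N_e(S)e^{St}v$ is a nonzero exponential polynomial with
imaginary exponents.
\end{proof}

\begin{definition}\label{d:nu}
Assume (H1). We denote by $\nu_*$ the least integer $\nu\ge0$ which
satisfies both of the following conditions.
\begin{enumerate}
\item[(A$_\nu$)] The rows $\Gamma S^\nu$ and $\Gamma_mS^\nu$ lie in the
span of the rows $\Gamma S^j,\Gamma_mS^j$ ($0\le j<\nu$) and $RS^j$
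($0\le j\le\nu$).
\item[(B$_\nu$)] There are no $s\in\C$ and $v\in\C^{n_w}$ such that, for
$0\le j\le\nu$,
\begin{equation}\label{jet}
\Gamma S^jv=s^jD(s),\qquad\Gamma_mS^jv=s^jN(s),\qquad RS^jv=0.
\end{equation}
\end{enumerate}
\end{definition}

As we shall see, (A$_\nu$) allows a controller of order $\nu$ to reproduce
the steady states with an arbitrary gain $k$, and (B$_\nu$) excludes a
closed-loop mode that no such controller can move.

We shall also use a dual form of these conditions. Let $\Mc_\nu$ be the
space of triples $(a,b,c)$ of polynomials of degree at most $\nu$ such
that
$$\Gamma a(S)=\Gamma_mb(S)+Rc(S).$$
With $\partial=\mathrm d/\mathrm dt$, this means that
$a(\partial)u=b(\partial)y_m+c(\partial)r$ in every steady state. The
{\em leading pair} of $(a,b,c)\in\Mc_\nu$ consists of the coefficients of
$s^\nu$ in $a$ and in $b$. Then (A$_\nu$) says that the leading pairs fill
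$\C^2$. A vector is in the range of a matrix exactly when it is
annihilated by the left kernel. So (B$_\nu$) says that for each $s\in\C$
there is an $(a,b,c)\in\Mc_\nu$ with $a(s)D(s)\ne b(s)N(s)$.

\begin{proposition}\label{p:bound}
Assume {\rm(H1)} and {\rm(H2)}. Let $E_\nu$ be the span of the rows
$\Gamma S^j,\Gamma_mS^j,RS^j$ with $0\le j<\nu$, and let $\nu_o$ be the
least $\nu\ge0$ with $E_{\nu+1}=E_\nu$. Then $\nu_*\le\nu_o\le n_w$.
\end{proposition}

\begin{proof}
The Cayley--Hamilton theorem gives $\nu_o\le n_w$. Let $\nu=\nu_o$. Then
(A$_\nu$) is clear, and $E_j=E_\nu$ for all $j\ge\nu$. Suppose that $s,v$
satisfy \eqref{jet}. Then $(S-sI)v$ is annihilated by $E_\nu$, hence by
every $E_j$. So \eqref{jet} holds for all $j\ge0$, and
$$QS^jv=s^j\bigl(D(s)N(s)-N(s)D(s)\bigr)=0\qquad(j\ge0).$$
Thus $v\in\Nc$. By (H2), $D(s)=\Gamma v=0$ and $N(s)=\Gamma_mv=0$, which
is impossible.
\end{proof}

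The value $n_w$ does occur. If $y=y_m$, $R=0$ and $\Nc=\{0\}$, then
$\Gamma_m=0$ and the pair $(\Gamma,S)$ is observable, so that (A$_\nu$)
fails for $\nu<n_w$. With the output at the other end, $\nu_*$ is
typically much smaller.

\begin{proposition}\label{p:ex}
Let $C_ef=f(0)$, $g=0$,
$S=\operatorname{diag}(i\omega_1,\dots,i\omega_{n_w})$ and
$$d_2=w_1+\dots+w_{n_d},\qquad r=w_{n_d+1}+\dots+w_{n_w},$$
where $0\le n_d\le n_w$. For almost all $(\omega_j)\in\R^{n_w}$,
{\rm(H1)} and {\rm(H2)} hold and
$$\max\Bigl\{\Bigl\lceil\frac{n_d}2\Bigr\rceil,
\Bigl\lceil\frac{n_w-1}3\Bigr\rceil\Bigr\}\le\nu_*\le
\max\Bigl\{\Bigl\lceil\frac{n_d}2\Bigr\rceil,
\Bigl\lceil\frac{n_w}3\Bigr\rceil\Bigr\}.$$
\end{proposition}

\begin{proof}
We have $N_e=1$, and \eqref{Q} gives $R-Q=(1,\dots,1)$. So $\Nc=\{0\}$ if
the $\omega_j$ are distinct. Let $\psi$ solve $L\psi=s\psi$,
$\psi(0,s)=0$, $\psi_x(0,s)=1$. The $j$-th entries of $\Gamma,\Gamma_m,R$
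are the values at $s=i\omega_j$ of
$$\psi_x(1,s),\ \psi(1,s),\ 0\quad(j\le n_d),\qquad\quad
D(s),\ N(s),\ 1\quad(j>n_d).$$
By Lemma \ref{l:asy}(c), $D,N,1$ are linearly independent over the
polynomials. So are $\psi_x(1,\cdot)$ and $\psi(1,\cdot)$, because the
integral equation for $\psi$ gives, in the same way,
$|\psi_x(1,s)/\psi(1,s)|\sim s^{1/2}$ as $s\to+\infty$.

Form a matrix from $m_1$ of the rows $\Gamma S^j,\Gamma_mS^j$ and $m_2$ of
the rows $RS^j$. As its frequency varies, each of the first $n_d$ columns
runs through a spanning subset of $\C^{m_1}\times\{0\}$. Each of the other
columns runs through a spanning subset of $\C^{m_1+m_2}$. Choosing the
frequencies one at a time, we find that the maximal rank is
$$\min\{n_w,\ n_w-n_d+m_1,\ m_1+m_2\}.$$
The minors are analytic, so this is the rank for almost all $(\omega_j)$.

Condition (A$_\nu$) requires equal ranks for $(m_1,m_2)=(2\nu,\nu+1)$ and
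$(2\nu+2,\nu+1)$. This forces $n_d\le2\nu$ and $n_w\le3\nu+1$. Conversely,
if $n_d\le2\nu$ and $n_w\le3\nu$, then $\dim E_\nu=n_w$, so
$\nu_*\le\nu_o\le\nu$.
\end{proof}

The regulator will be built from two elements of $\Mc_{\nu_*}$.

\begin{lemma}\label{l:pair}
Assume {\rm(H1)}, {\rm(A$_\nu$)} and {\rm(B$_\nu$)}. There are
$(a_1,b_1,c_1)$ and $(a_2,b_2,c_2)$ in $\Mc_\nu$, with leading pairs
$(1,0)$ and $(0,1)$, such that
$$\Delta_1=a_1D-b_1N,\qquad\Delta_2=b_2N-a_2D$$
have no common zero. Moreover,
\begin{align}
\frac{\Delta_1}{\Delta_2}(\lambda_n+\zeta)&\to\frac i2(\zeta-\beta)
&&\text{as $n\to\infty$, locally uniformly in $\zeta$,}\label{S1}\\
\frac{\Delta_2}{\Delta_1}(s)&\to0
&&\text{as }\dist(s,\Lambda)\to\infty.\label{S2}
\end{align}
\end{lemma}

\begin{proof}
Take any $(a_1,b_1,c_1)$ with leading pair $(1,0)$. By Lemma
\ref{l:asy}(c), $\Delta_1$ has countably many zeros. At each zero $s$, the
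equation $a(s)D(s)=b(s)N(s)$ defines a proper subspace of $\Mc_\nu$. So
does the condition that the coefficient of $s^\nu$ in $b$ vanishes. Choose
a triple outside these countably many subspaces. Subtracting a multiple of
$(a_1,b_1,c_1)$ does not change $aD-bN$ at the zeros of $\Delta_1$. After
such a subtraction and a scaling, we obtain $(a_2,b_2,c_2)$.

As $|s|\to\infty$,
\begin{align*}
s^{-\nu}\Delta_1&=(1+O(1/s))D+O(1/s)N,\\
s^{-\nu}\Delta_2&=(1+O(1/s))N+O(1/s)D.
\end{align*}
Hence \eqref{S1} and \eqref{S2} follow from Lemma \ref{l:asy}(a) and (b).
\end{proof}

\section{Periodic gain design}

In this section, $\Delta_1$ and $\Delta_2$ are any entire functions
without common zeros that satisfy \eqref{S1} and \eqref{S2}. We fix
$\mu>0$ and put
\begin{gather*}
\mu_1=\mu+1,\qquad\PP=\{s\in\C\mid\Re s\ge-\mu\},\\
k_0=-\tfrac i2(\beta+\mu_1),\qquad\Delta_0=\Delta_1-k_0\Delta_2,\qquad
G=\Delta_2/\Delta_0.
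\end{gather*}
Then $\beta-2ik_0=-\mu_1$, and $\Delta_0,\Delta_2$ have no common zero. By
\eqref{S1} and \eqref{S2},
\begin{equation}\label{G}
G(\lambda_n+\zeta)\to\frac{-2i}{\zeta+\mu_1}\quad(n\to\infty),\qquad
G(s)\to0\quad(\dist(s,\Lambda)\to\infty).
\end{equation}
The first limit is uniform for $\zeta$ in compact subsets of $\PP$, and
its modulus there is at most $2$. Thus each high mode behaves like a
stable first order filter. We first stabilize $G$ by a parallel connection
of such filters, each of them weakly coupled.

\begin{lemma}\label{l:K}
There are $J\ge1$, $\theta_1,\dots,\theta_J\in\pi^2\mathbb Q$ and
$\alpha_1,\dots,\alpha_J\in\C$ with $|\alpha_j|\le1/8$, such that
$\Delta_0-K\Delta_2$ has no zero in $\PP$, where
\begin{equation}\label{K}
K(s)=\sum_{j=1}^J\frac{-2i\alpha_j^2}{s+\mu_1+i\theta_j}.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{G}, $G$ is bounded on $\PP$ outside a compact set. So $\Delta_0$
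has finitely many zeros $\zeta_1,\dots,\zeta_p$ in $\PP$, counted with
multiplicity. Put $\Theta(s)=\prod_j\frac{s-\zeta_j}{s+\mu_1}$. Then
$\Theta/\Delta_0$ is analytic and has no zero on $\PP$. The function
$\Theta G$ is analytic and bounded on $\PP$, and is nonzero at each
$\zeta_j$.

The map $s\mapsto1/(s+\mu_1)$ takes $\PP\cup\{\infty\}$ onto a closed
disc. It identifies the disc algebra with the algebra $\mathcal A$ of
functions that are continuous on $\PP\cup\{\infty\}$ and analytic inside
$\PP$. The functions $\Theta$ and $\Theta G/(s+\mu_1)$ belong to
$\mathcal A$. They have no common zero, since $\Theta(\infty)=1$. Take $f$
from Theorem \ref{t:JMW}, and put $K^0=f/(s+\mu_1)$. Then
$K^0\in\mathcal A$, $K^0(\infty)=0$ and
$$\inf_\PP|\Theta-K^0\Theta G|>0.$$
Since $\Theta G$ is bounded, this inequality persists for every $K$
uniformly close to $K^0$. For such $K$, the identity
$\Theta-K\Theta G=(\Theta/\Delta_0)(\Delta_0-K\Delta_2)$ shows that
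$\Delta_0-K\Delta_2$ has no zero in $\PP$.

Consider the closed span in $\mathcal A$ of the functions
$(s+\mu_1+i\theta)^{-1}$, $\theta\in\pi^2\mathbb Q$. It contains these
functions for all real $\theta$. Differentiating at $\theta=0$, we see
that it contains $(s+\mu_1)^{-j}$ for all $j\ge1$. Polynomials are dense
in the disc algebra, so it contains every element of $\mathcal A$ that
vanishes at $\infty$. We may therefore take $K$ of the form \eqref{K}.
Splitting each term into sufficiently many equal parts gives
$|\alpha_j|\le1/8$.
\end{proof}

Now we replace the compensator $K$ by a memoryless gain. Equation
\eqref{rec} below will be satisfied by the Fourier coefficients of any
Floquet solution of the closed loop.

\begin{theorem}\label{t:gain}
There are $\omega>0$ and a trigonometric polynomial
$k(t)=\sum_jk_je^{ij\omega t}$, whose constant term is the above $k_0$,
with the following property. Let $s\in\PP$ and $s_l=s+il\omega$ for
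$l\in\Z$. If
\begin{equation}\label{rec}
\Delta_1(s_l)\gamma_l=\sum_jk_j\Delta_2(s_{l-j})\gamma_{l-j}
\qquad(l\in\Z)
\end{equation}
and the sequence $(\Delta_2(s_l)\gamma_l)$ is polynomially bounded, then
$\gamma_l=0$ for all $l$.
\end{theorem}

\begin{proof}
Take $J,\theta_j,\alpha_j$ from Lemma \ref{l:K}, and choose $\omega>0$ so
that $\pi^2$ and all the $\theta_j$ lie in $\omega\Z$. Consider tuples of
positive integers $(n_1,\dots,n_J)$ with
\begin{equation}\label{sparse}
n_{j+1}>4n_j^4\quad(j<J),\qquad\dist(\sqrt2\,n_j,\Z)\ge\tfrac15
\quad(j\le J).
\end{equation}
Since $\dist(\sqrt2,\Z)>2/5$, at least one of any two consecutive integers
satisfies the second condition. So there is a sequence of such tuples with
$n_1\to\infty$. To each tuple we associate
\begin{equation}\label{gain}
k(t)=k_0+2\sum_{j=1}^J\alpha_j\cos(\Omega_jt),\qquad
\Omega_j=\pi^2n_j^2+\theta_j\in\omega\Z.
\end{equation}
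We may assume that all the $\Omega_j$ are positive. We claim that all but
finitely many of these gains have the required property. If not, we pass
to a subsequence for which each gain admits an $s\in\PP$ and a nonzero
$(\gamma_l)$ as in the statement. All limits below are taken along this
sequence, whose index we omit.

\smallskip
{\it Step 1: a limit problem on $\Z^J$.}
Put $\eta(s_l)=\Delta_2(s_l)\gamma_l$. Then \eqref{rec} reads
$$\Delta_0(s_l)\gamma_l=\sum_{j=1}^J\alpha_j
\bigl[\eta(s_l+i\Omega_j)+\eta(s_l-i\Omega_j)\bigr].$$
As $\Delta_0$ and $\Delta_2$ have no common zero, $\eta$ is not
identically zero. Multiplying by $\Delta_2(s_l)$ gives
\begin{equation}\label{eta}
\Delta_0(s_l)\eta(s_l)=\Delta_2(s_l)\sum_{j=1}^J\alpha_j
\bigl[\eta(s_l+i\Omega_j)+\eta(s_l-i\Omega_j)\bigr].
\end{equation}
Let $\delta=n_J^{-3}$, so that $\delta\Omega_j\to0$ for each $j$. Since
$\eta$ is polynomially bounded, $|\eta(s_l)|e^{-\delta|\Im s_l|}$ attains
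its maximum. After relabelling and scaling, the maximum is attained at
$s_0=s$, and $\eta(s)=1$. For a {\em site} $\ell\in\Z^J$ put
$s(\ell)=s+i\sum_j\ell_j\Omega_j$. Then
$$|\eta(s(\ell))|\le\exp\Bigl(\delta\sum_j|\ell_j|\Omega_j\Bigr)\to1.$$
By a diagonal argument, we may assume that $\eta(s(\ell))\to Y_\ell$ for
every $\ell$, where $|Y_\ell|\le1$ and $Y_0=1$. We may also assume that
each site is of one of three types:
\begin{itemize}
\item {\em far}: $\dist(s(\ell),\Lambda)\to\infty$;
\item {\em low}: $s(\ell)\to\zeta_\ell\in\PP$;
\item {\em high}: $s(\ell)-i\pi^2p_\ell^2\to\zeta_\ell\in\PP$ for some
integers $p_\ell\to+\infty$.
\end{itemize}
Let $\ee_1,\dots,\ee_J$ be the unit vectors in $\Z^J$, and put
$V_\ell=\sum_j\alpha_j(Y_{\ell+\ee_j}+Y_{\ell-\ee_j})$. By \eqref{G} and
\eqref{eta},
\begin{equation}\label{lim}
\begin{cases}
Y_\ell=0&\text{if $\ell$ is far,}\\
\Delta_0(\zeta_\ell)Y_\ell=\Delta_2(\zeta_\ell)V_\ell
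&\text{if $\ell$ is low,}\\
Y_\ell=-2i(\zeta_\ell+\mu_1)^{-1}V_\ell&\text{if $\ell$ is high.}
\end{cases}
\end{equation}

\smallskip
{\it Step 2: $Y$ vanishes at the low sites.}
Let $\ell$ be low. Then $\ell+\ee_j$ is high, with $p_{\ell+\ee_j}=n_j$
and $\zeta_{\ell+\ee_j}=\zeta_\ell+i\theta_j$. A site $\ell+\ell'$ is far
if the distance from $\sum_j\ell'_jn_j^2$ to the set of perfect squares
tends to infinity. This applies to the following three kinds of sites.
\begin{itemize}
\item For $\ell-\ee_j$ the integer is $-n_j^2$, which tends to $-\infty$.
\item For $\ell+2\ee_j$ it is $2n_j^2$. By \eqref{sparse},
$|2n_j^2-p^2|\ge\sqrt2\,n_j/5$ for all integers $p\ge0$.
\item For $\ell+\ee_j\pm\ee_{j'}$ with $j'\ne j$, it is
$n_j^2\pm n_{j'}^2$. This either tends to $-\infty$, or has the form
$a^2\pm b^2$ with $b\to\infty$ and $a>4b^4$. In the second case the
nearest square is $a^2$, at distance $b^2$.
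\end{itemize}
So all the neighbours of $\ell+\ee_j$ other than $\ell$ are far, and so
are the sites $\ell-\ee_j$. Now \eqref{lim} gives
$$Y_{\ell+\ee_j}=\frac{-2i\alpha_j}{\zeta_\ell+\mu_1+i\theta_j}\,Y_\ell,
\qquad V_\ell=K(\zeta_\ell)Y_\ell.$$
Hence $(\Delta_0-K\Delta_2)(\zeta_\ell)\,Y_\ell=0$, and $Y_\ell=0$ by
Lemma \ref{l:K}.

\smallskip
{\it Step 3: a high site has at most two high neighbours.}
Suppose that $\ell$ and $\ell+\ee_j$ are both high. Write $p=p_\ell$ and
$p'=p_{\ell+\ee_j}$. Then
$$p'^2-p^2=n_j^2+O(1).$$
Since $p\to\infty$, eventually $p'\ge n_j+1$, and hence
$p^2\ge2n_j-O(1)\ge n_j$. Also $p'>p$, so that $p'\le p'^2-p^2\le2n_j^2$.
Thus both $p$ and $p'$ eventually lie in $[\sqrt{n_j},\,2n_j^2]$. By
\eqref{sparse}, these $J$ intervals are pairwise disjoint. Therefore, for
a high site $\ell$, there is at most one $j$ for which $\ell+\ee_j$ or
$\ell-\ee_j$ is high.

\smallskip
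By \eqref{lim} and Step 2, $Y$ is supported on the high sites. In
particular the site $0$ is high. By Step 3, the sum $V_0$ has at most two
nonzero terms, each of modulus at most $1/8$. Then \eqref{lim} gives
$1=|Y_0|\le2|V_0|\le1/2$, a contradiction.
\end{proof}

\section{Output feedback regulation with minimal order}

Assume (H1) and (H2), let $\nu=\nu_*$, and take the polynomials from Lemma
\ref{l:pair}. Given $\mu>0$, take $k$ from Theorem \ref{t:gain}. Our
{\em control law} is the differential equation
\begin{equation}\label{law}
\begin{aligned}
&\bigl[a_1(\partial)u-b_1(\partial)y_m-c_1(\partial)r\bigr]\\
&\qquad+k(t)\bigl[a_2(\partial)u-b_2(\partial)y_m-c_2(\partial)r\bigr]=0.
\end{aligned}
\end{equation}
It can be implemented without differentiating any signal. Indeed, by the
identity
$$k\,\partial^jf=\sum_{l=0}^j(-1)^{j-l}\binom jl\partial^l(k^{(j-l)}f),$$
we can write \eqref{law} as $\sum_{j=0}^\nu\partial^jv_j=0$. Each $v_j$ is
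a linear combination of $u,y_m,r$ whose coefficients are trigonometric
polynomials of period $T=2\pi/\omega$. By the choice of the leading pairs,
$v_\nu=u-k(t)y_m-k_r(t)r$ for some such $k_r$. We define the controller by
\begin{equation}\label{real}
u=\xi_1+k(t)y_m+k_r(t)r,\qquad
\dot\xi_j=\xi_{j+1}-v_{\nu-j}\quad(1\le j\le\nu),
\end{equation}
with the convention $\xi_{\nu+1}=0$. After substituting for $u$ in the
$v_j$, this is a controller of the form \eqref{ctrl} and of order $\nu$.
Eliminating $\xi$ shows that its trajectories satisfy \eqref{law} in the
sense of distributions. Conversely, every smooth solution of \eqref{law}
is a trajectory of \eqref{real}. In both cases
\begin{equation}\label{xi}
\xi_j=\sum_{l=0}^{j-1}\partial^{\,j-1-l}v_{\nu-l}\qquad(1\le j\le\nu).
\end{equation}

We can now prove our main theorem.

\begin{theorem}\label{t:main}
Assume {\rm(H1)} and {\rm(H2)}, and let $\mu>0$. Then the periodic
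controller \eqref{real}, of order $\nu_*\le n_w$, is a regulator with rate
$\mu$ for the plant \eqref{plant} and the exosystem \eqref{exo}.

Moreover, there are a continuous periodic matrix function $\Sigma$ and an
$M>0$ such that, for every closed-loop solution,
$\widetilde X=(z-\Pi w,\,\xi-\Sigma w)$ satisfies
\begin{equation}\label{conv}
\|\widetilde X(t)\|\le Me^{-\mu(t-t_0)}\|\widetilde X(t_0)\|
\qquad(t\ge t_0).
\end{equation}
If $S$ is diagonalizable, then the states $z,\xi,w$ are bounded. If $C_e$
is bounded on $\HH$, then
$|e_y(t)|\le M\|C_e\|e^{-\mu(t-t_0)}\|\widetilde X(t_0)\|$ for $t\ge t_0$.
\end{theorem}

\begin{proof}
First let $w=0$. The mean of $k$ is $k_0$, so in Proposition \ref{p:ess}
we have $\rho(T)=e^{-\mu_1T}$. Suppose that the spectral radius of
$U(T,0)$ is at least $e^{-\mu T}$. Then $U(T,0)$ has an eigenvalue
$e^{sT}$ with $s\in\PP$. Consider the solution which starts from a
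corresponding eigenvector. The functions $e^{-st}X$, $e^{-st}u$ and
$e^{-st}y_m$ are $T$-periodic. Apply Lemma \ref{l:lap} on $[0,T]$, at the
points $s_l=s+il\omega$. The two end terms cancel, so
$$\frac1T\int_0^Te^{-s_lt}z(t)\dd t=\gamma_l\,\varphi(\cdot,s_l)$$
for some $\gamma_l\in\C$, and
$$u=\sum_l\gamma_lD(s_l)e^{s_lt},\qquad
y_m=\sum_l\gamma_lN(s_l)e^{s_lt}.$$
Both series have square summable coefficients and converge in $L^2_{loc}$.
Hence $(\Delta_2(s_l)\gamma_l)$ is polynomially bounded. We insert the
series into \eqref{law}, with $r=0$, and compare the Fourier coefficients
of periodic distributions. This gives \eqref{rec}. By Theorem
\ref{t:gain}, all the $\gamma_l$ vanish. Thus $z$, $u$ and $y_m$ vanish,
and so does $\xi$ by \eqref{xi}. This contradicts the choice of the
solution.

So the spectral radius of $U(T,0)$ is less than $e^{-\mu T}$. By
periodicity and \eqref{wp}, there is a $\mu'>\mu$ such that
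\begin{equation}\label{dec}
\|U(t,t_0)\|\le Me^{-\mu'(t-t_0)}\qquad(t\ge t_0).
\end{equation}
This proves \eqref{R1}.

Now let $w$ be arbitrary. In the steady state \eqref{ss}, both brackets in
\eqref{law} vanish. Hence $(\Pi w,\Sigma w)$ is a closed-loop solution,
where the $T$-periodic matrix $\Sigma$ is obtained by inserting \eqref{ss}
into \eqref{xi}. It follows that $\widetilde X$ is a solution of the
closed loop with the exosystem at rest, and that its output $y$ is $e_y$.
So \eqref{dec} gives \eqref{conv}. Together with \eqref{wp}, it also gives
$$\int_{t_0+j}^{t_0+j+1}|e_y(t)|^2\dd t
\le Ce^{-2\mu'j}\|\widetilde X(t_0)\|^2\qquad(j=0,1,\dots).$$
Multiplying by $e^{2\mu(j+1)}$ and summing, we obtain \eqref{R2}. The last
two assertions follow from \eqref{conv}.
\end{proof}

\begin{corollary}\label{c:static}
For every $q>0$, $h\in C[0,1]$ and $\mu>0$ there is a complex
trigonometric polynomial $k$ such that, with $d_1=d_2=0$ and
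$u(t)=k(t)z(1,t)$, the solutions of \eqref{plant} satisfy
$\|z(t)\|\le Me^{-\mu(t-t_0)}\|z(t_0)\|$ for all $t\ge t_0$.
\end{corollary}

\begin{proof}
Take $n_w=0$. Then (H1) and (H2) are vacuous, and $\nu_*=0$.
\end{proof}

Next we show that the order in Theorem \ref{t:main} is the best possible,
provided that the plant has no invariant zero on the imaginary axis. By
Remark \ref{r:zeros}, this holds for $y=z(0,t)$, and for every point
observation if $\Re h\ge0$.

\begin{theorem}\label{t:low}
Suppose that $N_e$ has no zero on $i\R$ and that {\rm(H2)} holds. Then
there is a $\mu_0\ge0$ such that, for every $\mu>\mu_0$, the least order
of a regulator \eqref{ctrl} with rate $\mu$ is exactly $\nu_*$.
\end{theorem}

\begin{proof}
Fix $\nu<\nu_*$, and let \eqref{ctrl} be a regulator of order $\nu$ with
rate $\mu$. It need not be periodic. In view of Theorem \ref{t:main}, it
suffices to bound $\mu$ independently of the controller.

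\smallskip
{\it Step 1: the controller reproduces every steady state.}
Let $w$ solve \eqref{exo} on $\R$. For $j\in\Z$, let $X_j$ be the state at
time $j$ of the closed loop driven by $w$ and started from zero at time
$j-1$. By \eqref{wp}, $\|X_j\|$ is polynomially bounded in $j$. By
\eqref{R1}, the formula $X(n)=\sum_{j\le n}U(n,j)X_j$, $n\in\Z$, gives the
values at the integers of a polynomially bounded closed-loop solution on
$\R$. Letting $t_0\to-\infty$ in \eqref{R2}, we see that $e_y=0$ for this
solution. Lemma \ref{l:zero}, applied to $z-\Pi w$, yields $u=\Gamma w$
and $y_m=\Gamma_mw$. Thus, for every $w$, the controller has a trajectory
on $\R$ with input $(\Gamma_mw,Rw)$ and output $\Gamma w$.

For later use, we note a consequence of \eqref{ctrl}. For any trajectory
with smooth inputs, any $t_0\in\R$ and $0\le j\le\nu$,
\begin{equation}\label{der}
u^{(j)}(t_0)=K_j\xi(t_0)+k(t_0)y_m^{(j)}(t_0)
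+\sum_{l<j}b_{jl}y_m^{(l)}(t_0)+\sum_{l\le j}c_{jl}r^{(l)}(t_0).
\end{equation}
The rows $K_j\in\C^{1\times\nu}$ and the numbers $b_{jl},c_{jl}$ depend
only on $t_0$ and on the controller. Since $\nu<\nu_*$, at least one of
(A$_\nu$) and (B$_\nu$) fails.

\smallskip
{\it Step 2: the case where {\rm(A$_\nu$)} fails.}
The $\nu+1$ rows $K_0,\dots,K_\nu$ are linearly dependent. We eliminate
$\xi(t_0)$ from \eqref{der}, and get a relation
$a(\partial)u=b(\partial)y_m+c(\partial)r$ that holds at time $t_0$ for
all smooth trajectories. Here $a$ is monic of some degree $n\le\nu$, the
degrees of $b$ and $c$ are at most $n$, and the coefficient of $s^n$ in
$b$ is $k(t_0)$. In Step 1 the vector $w(t_0)$ is arbitrary, so
$(a,b,c)\in\Mc_n$. Hence $s^{\nu-n}(a,b,c)$ is an element of $\Mc_\nu$
with leading pair $(1,k(t_0))$.

The leading pairs form a proper subspace of $\C^2$ which does not depend
on $t_0$ or on the controller. So $k$ is equal to a constant $k_*$ that is
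determined by this subspace. Proposition \ref{p:ess} and \eqref{R1} give
$e^{\tau\Re(\beta-2ik_*)}\le Me^{-\mu\tau}$ for all $\tau>0$. Therefore
$\mu\le-\Re(\beta-2ik_*)$.

\smallskip
{\it Step 3: the case where {\rm(B$_\nu$)} fails.}
Fix $s,v$ satisfying \eqref{jet}; they do not depend on the controller.
Put $u_*=D(s)e^{st}$ and $y_*=N(s)e^{st}$. The outputs of the controller
on $\R$ for the input $(y_*,0)$ form an affine space
$u_0+\operatorname{span}\{u_1,\dots,u_n\}$. Here $n\le\nu$, all these
functions are real-analytic, and $u_1,\dots,u_n$ are linearly independent.

Fix $t_0$, and consider the steady state with $w(t_0)=e^{st_0}v$. By
\eqref{jet}, its signals $(u,y_m,r)$ and $(u_*,y_*,0)$ have the same
derivatives of orders $0,\dots,\nu$ at $t_0$. Take the controller state
$\xi(t_0)$ supplied by Step 1 for this steady state, and apply the input
$(y_*,0)$. By \eqref{der}, the resulting output agrees with $u_*$ up to
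order $\nu$ at $t_0$. So the Wronskian of $u_1,\dots,u_n,u_*-u_0$ vanishes
at $t_0$.

Since $t_0$ is arbitrary and the functions are analytic, they are linearly
dependent. Hence $u_*$ is itself an output for the input $(y_*,0)$.
Consequently the closed loop with $w=0$ has a solution with
$z=e^{st}\varphi(\cdot,s)$, and \eqref{R1} gives $\mu\le-\Re s$.
\end{proof}

Finally, the time dependence of the controller cannot be avoided.

\begin{proposition}\label{p:lti}
For each $\nu$, the rates $\mu$ for which some time-invariant controller
\eqref{ctrl} of order at most $\nu$ satisfies \eqref{R1} are bounded
above.
\end{proposition}

\begin{proof}
For a time-invariant controller,
$$\det\begin{bmatrix}sI-A_c&-B_1N(s)\\-C_c&D(s)-kN(s)\end{bmatrix}
=a(s)D(s)-b(s)N(s),$$
where $a(s)=\det(sI-A_c)$ and $b$ is a polynomial of degree at most $\nu$.
A nonzero vector $(\xi_0,\gamma)$ in the kernel of this matrix gives the
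closed-loop solution $e^{st}(\gamma\varphi(\cdot,s),\xi_0)$. So \eqref{R1}
implies that $aD-bN$ has no zero in $\Re s>-\mu$.

Suppose that this happens for a sequence of controllers with
$\mu\to\infty$. Normalize the coefficient vectors of the pairs $(a,b)$,
and pass to a convergent subsequence. The limit pair is nonzero. By Lemma
\ref{l:asy}(c), the corresponding function $aD-bN$ is nonconstant and of
order at most $1/2$. By Hurwitz's theorem it has no zero in $\C$. This
contradicts Hadamard's factorization theorem.
\end{proof}

\begin{remark}
Adding a real constant $c$ to $h$, and $cI$ to $A_c$, multiplies the
closed-loop solutions with $w=0$ by $e^{ct}$. So, by Proposition
\ref{p:lti}, for each $\nu$ there are plants \eqref{plant} which no
time-invariant controller of order at most $\nu$ stabilizes exponentially.
By Corollary \ref{c:static}, each of them is stabilized by a periodic
controller of order zero. On the other hand, Proposition \ref{p:ess} shows
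that no controller \eqref{ctrl} makes $\|U(t,0)\|$ decay faster than
exponentially.
\end{remark}

\begin{remark}
In \eqref{law}, only the gain $k$ depends on $\mu$. It has the form
\eqref{gain}, and any tuple satisfying \eqref{sparse} with $n_1$ large
enough may be used. Our proof gives no bound on the number $J$ of
harmonics, or on how large $n_1$ has to be.
\end{remark}

\end{document}
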